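# Analysis of the Pólya-Gamma Gibbs sampler without blocking for Bayesian logistic linear mixed models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-block Pólya-Gamma Gibbs sampler for logistic linear mixed models with normal and truncated Gamma priors is uniformly ergodic for every design. We ask whether the blocking is needed for this. When the fixed and random effects are drawn separately, we prove that the burn-in from a point $\eta$ is always $O(\log\log\|\eta\|)$, and that the sampler is uniformly ergodic for almost every prior precision matrix. However, the iterated logarithm is attained for some designs with entries $0,\pm1$ and one scalar random effect. Whether a given design of this kind yields a uniformly ergodic sampler is undecidable.

## 1 Introduction

Let $X$ and $Z$ be known $N\times p$ and $N\times q$ matrices with rows $x_i^T$ and $z_i^T$. The logistic linear mixed model is
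$$Y_i\mid\beta,u\overset{\rm ind}\sim\text{Binomial}\Big(n_i,\frac{e^{\psi_i}}{1+e^{\psi_i}}\Big),\qquad \psi_i=x_i^T\beta+z_i^Tu,\qquad u\mid\tau\sim N(0,D(\tau)^{-1}),$$
where $u=(u_1,\dots,u_r)$ and $D(\tau)=\oplus_{j}\tau_jI_{q_j}$. We use the independent priors of Wang and Roy (2018). Thus $\beta\sim N(Q^{-1}\mu_0,Q^{-1})$ with $Q$ positive definite, and $\tau_j$ has density proportional to $\tau_j^{a_j-1}e^{-b_j\tau_j}I(\tau_j\ge\tau_0)$, with $b_j,\tau_0>0$. Write $\eta=(\beta,u)$, and let $\Pi$ be its posterior distribution.

Polson, Scott and Windle (2013) introduced Pólya-Gamma latent variables, given which $\eta$ is normal. For logistic regression, Choi and Hobert (2013) showed that the resulting sampler is uniformly ergodic, and Brown and Khare (2026) extended this to weighted norms. Wang and Roy (2018) proved uniform ergodicity for the mixed model, for all $X$, $Z$ and $y$, provided that $a_j+q_j/2\ge1$. These results all concern samplers that draw every coefficient in one block.

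The *full* Gibbs sampler draws $\beta$ and $u$ separately. Rao and Roy (2021) compared it numerically with the block sampler, but their convergence theorem covers only the latter. A spectral gap passes between scan orders (Chlebicka et al., 2025) and from a full Gibbs sampler to its blocked versions (Mak and Hobert, 2026). Neither result transfers anything from the block sampler to the full one. Papaspiliopoulos and Roberts (2008) showed that uniform ergodicity in linear hierarchical models depends on the parametrization.

In this article we determine what survives of Wang and Roy's theorem without blocking. Section 2 describes the full Gibbs sampler. Section 3 proves a convergence bound for all designs and gives conditions for uniform ergodicity. Section 4 shows that the bound is sharp and that uniform ergodicity is undecidable. Section 5 contains some discussion.

## 2 Full Gibbs sampler

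Let $\kappa_i=y_i-n_i/2$ and $\Omega=\operatorname{diag}(\omega)$.

**Algorithm.** One sweep from $\eta=(\beta,u)$ to $\eta'=(\beta',u')$.

1. Independently draw $\omega_i\sim\text{PG}(n_i,|\psi_i|)$ and $\tau_j\sim\text{Gamma}(a_j+q_j/2,\,b_j+\|u_j\|^2/2)$ truncated to $[\tau_0,\infty)$.
2. Draw $\beta'\sim N(\Sigma_1^{-1}(X^T\kappa+\mu_0-X^T\Omega Zu),\Sigma_1^{-1})$, where $\Sigma_1=Q+X^T\Omega X$.
3. Draw $u'\sim N(\Sigma_2^{-1}(Z^T\kappa-Z^T\Omega X\beta'),\Sigma_2^{-1})$, where $\Sigma_2=D(\tau)+Z^T\Omega Z$.

Let $K$ be the Markov transition function of the $\eta$-chain. Let $\tilde K$ be the version that draws $u$ before $\beta$, as in Rao and Roy (2021). Both preserve $\Pi$. Their transition densities are positive and lower semicontinuous, so compact sets are small. A sweep of $K$ can be written as
$$\beta'=\Sigma_1^{-1}X^TF+r_1,\qquad u'=-\Sigma_2^{-1}Z^T\Omega X\beta'+r_2,\qquad F=-\Omega Zu.\tag{1}$$
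Given $(\omega,\tau)$, the vectors $r_1,r_2$ are normal with uniformly bounded means and covariances.

A $\text{PG}(n,|\psi|)$ variable is distributed as $\sum_{k\ge1}2g_k/(\pi^2(2k-1)^2+\psi^2)$, with $g_k$ independent $\text{Gamma}(n,1)$ (Polson et al., 2013). Its mean is $n\tanh(\psi/2)/(2\psi)$ and its variance is at most $n/(2|\psi|^3)$. It is stochastically decreasing in $|\psi|$. Its density is $O(1+\psi^2)$, as the first summand shows. Also, $(\tau_j-\tau_0)(1+\|u_j\|^2)$ has uniformly bounded mean in step 1.

Call a sweep *$(\varepsilon,C)$-regular* if, for all $i$ and $j$,
$$\omega_i\le\varepsilon,\qquad C^{-1}\le\omega_i(1+|\psi_i|)\le C,\qquad \|r_1\|,\ \|r_2\|,\ (\tau_j-\tau_0)(1+\|u_j\|^2)\le C .$$
For each $\varepsilon>0$ there is a $C$ for which this event has probability bounded below, uniformly in $\eta$. With $\varepsilon=C$ large, its probability is uniformly close to one. In a regular sweep,
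$$F_i=\omega_ix_i^T\beta+O(1),\qquad \|\eta'\|=O(1+\|F\|).\tag{2}$$
The same statements hold for $\tilde K$ with the two blocks exchanged.

## 3 Convergence of the full Gibbs sampler

The chain is uniformly ergodic if $\sup_\eta\|K^m(\eta,\cdot)-\Pi\|\to0$ in total variation. By (2), a distant state can stay distant only through cancellation, with $|\psi_i|$ much smaller than $|x_i^T\beta|$ for some $i$. The first lemma shows that a sweep cannot produce such a cancellation identically in $\omega$.

**Lemma 1.** *Let $G,H$ be positive semidefinite matrices, let $c,g$ be vectors, and let $h\in\operatorname{range}H$. Suppose that*
$$g^T(W+G)^{-1}c=h^T(W+H)^{-1}G(W+G)^{-1}c$$
*for all positive diagonal $W$. Then both sides vanish identically.*

*Proof.* Letting $W_{jj}\to\infty$ deletes the index $j$ and preserves the hypotheses. If the left side is not identically zero, the graph of nonzero entries of $G$ has a path from the support of $c$ to that of $g$. Take a shortest such path, number it $1,\dots,n$, and delete all other indices.

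Now $G$ is tridiagonal, $c$ is supported at $1$, and $g$ is supported at $n$. Hence the left side is $\gamma/\det(W+G)$ for a constant $\gamma\ne0$. With $f=\operatorname{adj}(W+G)c$, the identity becomes $\gamma=h^T(W+H)^{-1}Gf$.

The vector $f$ does not involve $W_{11}$, and $(Gf)_j=-W_{jj}f_j$ for $j\ge2$. Let $W_{11}\to\infty$ and set the other diagonal entries equal to $s$. Using bars for deletion of index 1, we get
$$\gamma=-s\,\bar h^T(sI+\bar H)^{-1}\bar f .$$
Since $\bar h\in\operatorname{range}\bar H$, the right side tends to zero as $s\to0$. This is a contradiction. ∎

**Theorem 1.** *For every $X$, $Z$, $y$ and every prior as above, there are $C<\infty$ and $\varrho<1$ such that*
$$\|K^m(\eta,\cdot)-\Pi\|\le C\log(e+\|\eta\|)\,\varrho^m\qquad\text{for all }\eta,\ m.$$
*The same holds for $\tilde K$.*

*Proof.* The argument is symmetric in the two blocks, so we consider $K$. Let $R=\|\eta\|$ be large, and let $L\ge2$ be a constant chosen below. Among the $N+1$ disjoint intervals $(B,B^L]$ with $B=R^{L^{-j}/2}$, $1\le j\le N+1$, one contains no $|\psi_i|$. Fix that $B$, and put $I=\{i:|\psi_i|\le B\}$.

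In a regular sweep, replacing $r_1$, $r_2$ and all $\omega_i$ with $i\notin I$ by zero changes $\eta'$ by $O(RB^{-L})$. Therefore
$$x_i^T\beta'=R\,A_i(\omega_I)/\Delta+O(RB^{-L}),\qquad \psi_i'=R\,P_i(\omega_I)/\Delta+O(RB^{-L}).$$
Here $\Delta\asymp1$ is the product of the two determinants. The functions $A_i,P_i$ are polynomials in $\omega_I$, whose coefficients are polynomials in $(\eta/R,\tau)$.

If $P_i\equiv0$, then $A_i\equiv0$. This is Lemma 1 with $W=\Omega_I^{-1}$, $D=D(\tau)$ and
$$G=X_IQ^{-1}X_I^T,\quad H=Z_ID^{-1}Z_I^T,\quad c=Z_Iu,\quad g=X_IQ^{-1}x_i,\quad h=Z_ID^{-1}z_i .$$

We use two standard facts, in which $\|P\|$ is the norm of the coefficient vector.

- If $f,g$ are continuous semialgebraic functions on a compact semialgebraic set, and $g$ vanishes wherever $f$ does, then $|g|^k\le C|f|$ for some $k\ge1$ and $C$ (Bochnak et al., 1998, Corollary 2.6.7).
- For polynomials of degree at most $n$, the set $\{|P|<s\|P\|\}$ has volume $O(s^{1/n})$ in a fixed cube (Carbery and Wright, 2001).

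The first gives $\|A_i\|^k=O(\|P_i\|)$. Since $\omega_I$ is independent of $\tau$ and has density $O(B^{2N})$, the second gives a constant $L_0$, not depending on $L$, with the following property. For large $R$, with probability at least $1/2$, the sweep is regular and $|P_i(\omega_I)|\ge B^{-L_0}\|P_i\|$ for all $i$.

Take $L=2L_0+2$ and work on this event. If $\|P_i\|\ge B^{-L/2}$, then $|\psi_i'|\gtrsim RB^{1-L}\ge R^{1/2}$. Otherwise $|x_i^T\beta'|=O(RB^{-L/(2k)})$. So if the next sweep is also regular, (2) gives $\|\eta''\|=O(R^\theta)$ for a constant $\theta<1$. This happens with probability at least $1/4$.

Put $V(\eta)=\log(e+\|\eta\|)$. By (1), the positive part of $V(\eta')-V(\eta)$ has uniformly bounded mean. Hence
$$K^2V\le\big(1-\tfrac{1-\theta}4\big)V+C.$$
The sublevel sets of $V$ are small, so the result follows from Meyn and Tweedie (1993, Theorem 15.0.1). ∎

We next turn failure of uniform ergodicity into a deterministic statement.

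**Lemma 2.** *Suppose the chain is not uniformly ergodic. For every $\varepsilon>0$ there is a $C$ such that, for each $n$, some path $\eta(0),\dots,\eta(n)$ of $(\varepsilon,C)$-regular sweeps has $\|\eta(t)\|\ge n$ throughout.*

*Proof.* Choose $C$ so that a sweep is regular with probability at least $\delta>0$. Suppose there is no such path for some $n$. By (2), any $n$ regular sweeps then end in a fixed ball. This ball is small, and it is reached from every point with probability at least $\delta^n$. So the whole space is small, which implies uniform ergodicity (Meyn and Tweedie, 1993, Theorem 16.0.2). ∎

When using these paths, we fix $t$ and let $n\to\infty$ along a free ultrafilter. Every quantity is then either bounded or *large*, meaning that its norm tends to infinity. The constants in terms written $O(\varepsilon\,\cdot)$ will depend only on the design and the prior, so $\varepsilon$ can be fixed small at the outset.

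**Theorem 2.**

(a) *Suppose that $\det(X_IQ^{-1}X_J^T)\ne0$ whenever the row submatrices $X_I$ and $X_J$ have full row rank and $|I|=|J|$. Then $K$ is uniformly ergodic for all $Z$ and $y$. For every $X$, the condition holds for Lebesgue-almost every $Q$.*

(b) *Suppose that each row of $Z$ has at most one nonzero entry. Then $\tilde K$ is uniformly ergodic for all $X$, $Q$ and $y$.*

*Proof.* (a) Suppose not, and take the paths of Lemma 2. Let $I_t$ be the set of $i$ for which $F_i(t)$ is large, and let $E_t$ be the span of the corresponding $x_i$. With $v=\sum_{i\in I_t}F_i(t)x_i\in E_t$, equation (1) gives
$$\beta(t+1)=Q^{-1}v+O(\varepsilon\|v\|)+O(1),\qquad u(t+1)=O(\varepsilon\|v\|)+O(1).$$
In particular, $v$ is large. For $i\in I_{t+1}$ we have $\psi_i(t+1)=o(\|u(t+1)\|)$, and hence $x_i^TQ^{-1}v=O(\varepsilon\|v\|)$.

If $\dim E_{t+1}\ge\dim E_t$, the determinant condition gives $\max_{i\in I_{t+1}}|x_i^TQ^{-1}v|\ge c\|v\|$, where $c>0$ depends only on $X$ and $Q$. This is impossible for small $\varepsilon$. So the dimensions decrease strictly forever, a contradiction.

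Each determinant is a polynomial in $Q^{-1}$. It is nonzero at $BB^T$ for any $p\times|I|$ matrix $B$ with $X_IB$ and $X_JB$ invertible. Its zero set is therefore null.

(b) Again take the paths of Lemma 2, and now let $u_j$ denote a single coordinate. The matrix $\Sigma_2$ is diagonal, so the analogues of (1) and (2) give
$$|u_j'|=O\Big(1+|u_j|\sum_i\omega_iz_{ij}^2\Big),\qquad \beta'=O(\varepsilon\|u'\|)+O(1).$$
Thus a bounded coordinate of $u$ stays bounded. At a time $t\ge1$, let $u_j$ be the largest coordinate in absolute value. Then $|\psi_i|\gtrsim|u_j|$ whenever $z_{ij}\neq0$, so $u_j'$ is bounded. After $q+1$ sweeps all of $\eta$ is bounded, a contradiction. ∎

**Remark 1.** Part (a) covers every model with $p=1$, and part (b) covers the one-way random intercept model. Neither part restricts $N$, $a_j$ or the ranks of the design matrices.

## 4 Failure of uniform ergodicity

A Turing machine is *mortal* if it halts from every configuration, with arbitrary state and arbitrary infinite tape. Hooper (1966) proved that mortality is undecidable.

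In this section the responses are arbitrary binary data, and $Q=I$, $\mu_0=0$, $r=1$, $\tau_0=1$. The values of $a_1$ and $b_1$ are arbitrary.

**Theorem 3.** *From a Turing machine $\mathcal M$ one can compute matrices $X,Z$ with entries in $\{0,\pm1\}$ and $q=1$ that have the following properties.*

(a) *If $\mathcal M$ is mortal, then $K$ is uniformly ergodic.*

(b) *There is a constant $C$ such that, whenever $T\ge1$ and $\mathcal M$ can run for $T+3$ steps, some $\eta$ satisfies*
$$\log\log\|\eta\|\le CT\qquad\text{and}\qquad\|K^T(\eta,\cdot)-\Pi\|\ge1/2.$$

*The same holds for $\tilde K$ with $X$ and $Z$ exchanged.*

The idea is that a large quantity passing through observation $i$ is multiplied by $\omega_i\approx1/(2|\psi_i|)$. On the logarithmic scale, a sweep therefore performs subtractions and takes maxima, and these operations can simulate $\mathcal M$. The coding of tapes by real numbers and the use of Hooper's theorem follow Blondel et al. (2001), who treated deterministic piecewise affine systems.

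In a regular sweep of either chain, $\|u'\|=O(1+\|u\|)$. So replacing $\tau$ by $1$ costs only $O(1)$. After this replacement the two chains obey the same recursion with the blocks exchanged, and it suffices to treat $K$.

### 4.1 Programs and their designs

A *program* is a finite set of *wires*, one of which is called the root wire. Each wire $P$ is a nonempty list of *gates*, and each gate is labelled by a nonempty set of wires.

Given wire values $v_P(t)\ge0$, the weight of a gate is the largest value among the wires in its label. Let $|P|_t$ be the total weight of the gates of $P$, and let $|P^\circ|_t$ be the total without the last gate. The *program equations* are
$$\begin{aligned}
v_P(t+1)&=(\sigma_t-|P|_t)_+, & m_{t+1}&=\sigma_t-\max_P|P^\circ|_t,\\
\sigma_t&=\rho_t-\sigma_{t-1}-v_{\rm root}(t),\qquad & \rho_{t+1}&=2m_t-\rho_t>0 .
\end{aligned}\tag{3}$$

From a program we build a graph. It has the following parts for each $c\in\mathbb Z_4$.

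1. A *reader* $k_c$ and a *port* $e_c$. Join $k_c$ to $k_{c+2}$, and join $e_c$ to $k_c,k_{c+1},k_{c+2}$.
2. A tree $\mathcal G_c$ of gates. Its root $f_c$ is an extra gate labelled by the root wire. A copy of each wire hangs from $f_c$ as a path, with its last gate as the leaf.
3. A set $\mathcal P_c$ consisting of a *hub* $o_c$ and some *probes*. There is one probe for $o_{c-1}$ and one for each non-leaf vertex of $\mathcal G_{c-1}$, and each probe is joined to its vertex. Join every vertex of $\mathcal P_c$ to $e_c,e_{c+1},e_{c+2}$.
4. Join $o_c$ to $f_c$. Join each gate of $\mathcal G_c$ to $o_{c+1}$, to $o_{c+2}$, and to the leaves in $\mathcal G_{c-1}$ of the wires in its label.

The observations are the vertices. The matrix $X$ has one unit column for each vertex, and one column for each edge. An edge column has entries $1,-1$ at the two endpoints, except that the two edges between readers have entries $1,1$. The single column $z$ of $Z$ equals $(-1)^c$ at $k_c$ and $0$ elsewhere.

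Thus $G=XX^T$ is invertible and $G_{ii}=\deg(i)+1$, which equals $5$ at a reader. Put $\xi=-(\Omega^{-1}+G)^{-1}zu$. By (1),
$$\xi=F-\Omega G\xi,\qquad X\beta'=G\xi+O(1),\qquad u'=-\frac{z^T\Omega G\xi}{1+z^T\Omega z}+O(1).\tag{4}$$
At every vertex $i$ that is not a reader, this gives
$$\xi_i=\frac{\sum_{j\sim i}\xi_j}{\omega_i^{-1}+G_{ii}},\qquad \psi_i'=-\frac{\sum_{j\sim i}\xi_j}{1+G_{ii}\omega_i}+O(1).\tag{5}$$

**Lemma 3.** *If $K$ is not uniformly ergodic, then (3) has a solution for all large $t$, with values in a totally ordered real vector space.*

*Proof.* Take the paths of Lemma 2 and use the maximum norm. By (2), $F(t)$ is large at every time. By (4),
$$\xi=F+O(\varepsilon\|F\|),\qquad \psi'=GF+O(\varepsilon\|F\|)+O(1).$$

*Step 1: one reader acts at a time.* Call $i$ *blocked* at time $t+1$ if $|\psi_i(t+1)|\gtrsim\|F(t)\|$. Both $u(t+1)$ and $\xi(t+1)$ are $O(\|F(t)\|)$. So $F_i$ and $\xi_i$ are bounded at a blocked vertex.

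Let $k(t)=k_{c(t)}$ maximize $|F_i(t)|$. The entries of $F$ at two readers of equal parity have the same sign, so $k_{c(t)}$ and $k_{c(t)+2}$ are both blocked at time $t+1$. Thus, for $t\ge1$, the large entries of $F$ have a single parity, which alternates. The three ports adjacent to $k(t)$ are therefore also blocked at time $t+1$.

So $k(t)$ and all its neighbours are blocked at time $t+1$, and
$$\psi_{k(t)}(t+2)=\pm u(t+2)+O(1).$$
Hence $F$ and $\xi$ are bounded at $k(t)$ at time $t+2$.

It follows that, for $t\ge3$, $k(t)$ is the only reader where $F$ or $\xi$ is large, and $c(t)=\pm t+\text{const}$. All ports are blocked except possibly $e(t):=e_{c(t-1)+1}$, which is adjacent to both $k(t)$ and $k(t+1)$.

*Step 2: logarithms.* Real sequences modulo those bounded along the ultrafilter form a totally ordered vector space. Let $[x]$ be the class of $\log(1+|x|)$. Call $w_i=[\psi_i]$ the *weight* of $i$, and $\phi_i=[\xi_i]$ its *signal*.

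Suppose that $\xi_{k(t)}>0$; the other sign is symmetric. By (5), a non-reader with $\xi_i>0$ has a neighbour with a larger value, and one with $\xi_i<0$ has a neighbour with a smaller value. Hence $\xi\ge-O(1)$. Moreover, every vertex with positive signal is reached from $k(t)$ by a path along which signals do not increase. There is no cancellation in (5), so for non-readers
$$w_i(t+1)=\max_{j\sim i}\phi_j(t),\qquad \phi_i(t)=\big(w_i(t+1)-w_i(t)\big)_+ .\tag{6}$$

Let $s_t$ and $h_t$ be the signal and weight of $k(t)$, and let $\rho_t$ be the signal of $e(t)$. By (4),
$$[u(t)]=s_t+h_t,\qquad [u(t+1)]=s_t-h_t>0,$$
$$\psi_{k(t+1)}(t+1)=-\xi_{e(t)}(t)\pm u(t+1)+O(1).$$
The last expression is $o(|u(t+1)|)$, because $F(t+1)$ is large at $k(t+1)$. Hence $\rho_t=s_t-h_t$, and by (6) the port $e(t)$ has weight $h_t$. Since also $\rho_t=[u(t+1)]=s_{t+1}+h_{t+1}$, we obtain
$$\rho_{t+1}=\rho_t-2w_{e(t+1)}(t+1)>0.\tag{7}$$
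Signals at hubs, probes and gates are at most $\rho_t$, and $\rho_t\le\rho_{t-1}$. By (6), a hub or probe adjacent to $e(t-1)$ thus has no signal at time $t$.

*Step 3: the ports turn forwards.* Suppose instead that $e(t-1)=e_{c+1}$ and $e(t)=e_c$. The probe of $o_c$ then has no neighbour with a signal at time $t$, so its weight at time $t+1$ is $0$. It is adjacent to both $e(t+1)$ and $e(t+2)$. This gives $w_{e(t+2)}(t+2)\ge\rho_{t+1}$, contrary to (7). After a shift of time we may therefore assume that $k(t)=k_t$ and $e(t)=e_t$, with subscripts taken modulo 4.

*Step 4: the equations.* Let $m_t$ be the least weight in $\mathcal P_t$. The other three sets $\mathcal P_c$ carry no signal, so (7) reads
$$\rho_{t+1}=\rho_t-2(\rho_t-m_t)_+ .$$
Hence $m_t>\rho_t/2$. All signals at hubs, probes and gates are at most $(\rho_t-m_t)_+$, which is less than $m_t$.

By (6), the weight of a probe in $\mathcal P_t$ equals the previous signal of its vertex. Every gate outside $\mathcal G_t$ is adjacent to one of these probed vertices. For a gate in $\mathcal G_{t-1}$ other than the root, use its parent. For all the others, use $o_{t-1}$. So these gates have weight at least $m_t$ and carry no signal.

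Signals therefore travel only along the *active tree*
$$k_t\to e_t\to\mathcal P_t,\qquad o_t\to\mathcal G_t,$$
and each vertex subtracts its own weight. Let $\sigma_t$ be the signal of $f_t$, and let $v_P(t+1)$ be the signal at the leaf of $P$. By (6), at time $t+1$ the hub $o_{t+1}$ has weight $\sigma_t$, and each gate of $\mathcal G_{t+1}$ has the weight prescribed by its label. All probed signals are at least $m_{t+1}>0$, so they need no positive part. In particular, $m_t\le\sigma_{t-1}<\rho_t$. These statements give (3). ∎

### 4.2 The program of a Turing machine

Let $d$ be a large integer. In this subsection, $O$, $o$ and $\sim$ refer to $d\to\infty$ and are uniform in $t$. All constants are computable from $\mathcal M$, so a sufficient $d$ is computable too.

**Coding.** Let $\mu>0$ solve $\mu(\mu+5)^d=1$, and put $\lambda=\mu^{1/4}\le5^{-d/4}$. Define an integer matrix $A$ on $\mathbb R^{d+1}$ by
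$$(Ax)_0=x_1,\qquad (Ax)_i=x_{i+1}-5x_i\quad(1\le i\le d),\qquad\text{where } x_{d+1}:=x_0 .$$
Let $\mathbf e_0=1$ and $\mathbf e_i=(\mu+5)^{i-d-1}$ for $i\ge1$, and let $\chi(x)=\sum_{i=0}^d(\mu+5)^{-i}x_i$. Then $A\mathbf e=\mu\mathbf e$ and $\chi(Ax)=\mu\chi(x)$.

Number the states and symbols of $\mathcal M$ by integers, and give a half-tape $a_0a_1\cdots$ the value $\sum a_i\mu^i$. Both half-tapes are read away from the head, and the right one includes the scanned cell. The code of a configuration is
$$\Xi=(\gamma,\varsigma,\alpha,\zeta)=(\mathbf e,\ \text{state},\ \text{left value}\cdot\mathbf e,\ \text{right value}\cdot\mathbf e).$$

Let $\nu=(\nu_0,\nu_1,\nu_2)$ range over the non-halting triples consisting of a state, a left neighbour and a scanned symbol. We may assume that there is at least one. Suppose the machine then writes $b$ and enters state $\nu_0'$. Define an integer linear map $\Phi_\nu$ by $\gamma'=A\gamma$, $\varsigma'=\nu_0'\gamma_1$, and
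$$\begin{aligned}
\alpha'&=bA\gamma+A^2\alpha, & \zeta'&=\zeta-\nu_2\gamma &&\text{for a right move},\\
\alpha'&=\alpha-\nu_1\gamma, & \zeta'&=\nu_1A\gamma+A^2(\zeta+(b-\nu_2)\gamma) &&\text{for a left move}.
\end{aligned}$$
It sends a code with triple $\nu$ to $\mu$ times the next code.

For arbitrary $\Xi$, put
$$E_\nu=\|(\gamma_1,\dots,\gamma_d,\ \varsigma-\nu_0\gamma_0,\ \alpha-\nu_1\gamma,\ \zeta-\nu_2\gamma)\|_\infty,$$
$$V=\max_\nu(\gamma_0-4E_\nu),\qquad \Phi=\max_\nu\{\Phi_\nu-C_0(4E_\nu-\gamma_0)_+\},$$
where the last maximum is taken coordinatewise. Non-halting codes have $V\ge1/5$. If $V>0$, then one triple has $E_\nu<\gamma_0/4$ and all the others have $E_{\nu'}>3\gamma_0/4$. In that case $\Phi=\Phi_\nu$, for a sufficiently large integer $C_0=O(1)$.

**Registers.** We compute $\Phi$ with $O(d)$ registers $\delta_j$, arranged in four stages and all updated at each time.

- Stage 0 holds $\Xi$.
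- Stage 1 holds the linear forms appearing above, with both signs.
- Stage 2 holds the quantities $\pm(4E_\nu-\gamma_0)$ and copies of the $\Phi_\nu$.
- Stage 3 holds the terms of the maximum defining $\Phi$, and a register $\delta_V$ holding $V$.

Taking the maximum returns to stage 0, so $\Xi(t+4)=\Phi(\Xi(t))$.

Choose an integer $C_1=O(1)$ such that all these quantities are at most $C_1/2$ in absolute value on codes. Add a register $\delta_*$, updated to $dC_1$ times the stage 1 copy of $\gamma_0$. Add also a register $\delta_0=0$.

Each update is an integer combination of maxima of registers, and the absolute values of all the coefficients sum to $O(d)$. We represent $\delta_j$ as the difference $v_j-v_0$ of two wire values. Each update then becomes an integer combination $\Delta_j$ of gate weights, with $\Delta_0=0$.

**Wires.** We specify the following wires by their *offsets*.

- The wire of register $j$ has offset $\Delta_j$.
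- Two further wires $\ell$ and $g$ have offsets $3d\delta_*$ and $2d\delta_*$.
- There is a *check wire* with offset $3d\delta_*-L$ for $L=\delta_V$, and for $L=v_j$ for each register $j$.

Let $\Sigma$ be the least nonnegative combination of gates that dominates every offset coefficientwise. A wire with offset $\Delta$ consists of the $O(d)$ gates of $\Sigma-\Delta$, followed by a gate labelled $\{\ell\}$.

Two wires remain. The root wire is a single gate labelled $\{g\}$. The *long wire* has $J+1$ gates, where $J=d^2$, each labelled by wire $0$ together with all the check wires.

**Lemma 4.** *If this program has a solution as in Lemma 3, then $\mathcal M$ is not mortal.*

*Proof.* From (3) we have $\sigma_t+\sigma_{t-1}\le\rho_t<2m_t$ and $\sigma_{t-1}\ge m_t>0$ for all large $t$. Hence $\sigma_t<m_t$ and $\sigma_{t-1}<2m_t$.

Let $\bar v_t$ be the weight of a gate of the long wire. Then
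$$J\bar v_t\le\sigma_t-m_{t+1}<m_{t+1},\qquad J\bar v_{t+1}\le\sigma_{t+1}<m_{t+1}.$$
Also $\bar v_{t+1}\ge v_0(t+1)\ge m_{t+1}-v_\ell(t)$. Therefore $v_\ell(t)>m_{t+1}/2>\bar v_t$.

So at every time the value of $\ell$ exceeds that of every check wire. Comparing their offsets shows that each $L$ is positive. Thus the register wires are never truncated at zero, the registers follow their update rules, and $V(\Xi(t))>0$.

We obtain an infinite sequence $\Xi_{n+1}=\Phi_{\nu(n)}\Xi_n$, with $E_{\nu(n)}<\gamma_0/4$ at $\Xi_n$. All its entries are bounded by real multiples of the initial $\gamma_0$. On such elements, the map $x\mapsto\sup\{a\in\mathbb R:a\gamma_0\le x\}$, formed with the initial $\gamma_0$, is linear and preserves order. We may therefore assume that the entries are real, that $E_{\nu(n)}\le\gamma_0/4$, and that $\gamma_0=1$ initially.

Then $\chi(\gamma)\ge15\gamma_0/16$, and $\chi(\gamma)$ stays positive because each step multiplies it by $\mu$. The ratios $\chi(\alpha)/\chi(\gamma)$ and $\chi(\zeta)/\chi(\gamma)$ are within $1/3$ of $\nu_1$ and $\nu_2$, respectively.

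Expand each ratio $x$ into integer digits, by taking $a=\lfloor x+1/2\rfloor$ and continuing with $(x-a)/\mu$. The formulas for $\Phi_\nu$ push, pop and overwrite these digits exactly as $\mathcal M$ does with its half-tapes. Digits outside the alphabet are never scanned, so they may be replaced by any symbol. This gives a configuration from which $\mathcal M$ never halts. ∎

Lemmas 3 and 4 prove Theorem 3(a). For part (b) we first construct a real solution of (3).

**Lemma 5.** *Suppose $\mathcal M$ can run for $T+3$ steps. There are real sequences, defined for all $t\ge4$, that satisfy (3) for $4\le t<4T+12$. All gate weights are at least $\lambda^t/3$, and*
$$\sigma_t\sim3J\lambda^t,\qquad m_{t+1}\sim2J\lambda^t,\qquad \rho_{t+1}\sim4J\lambda^t.$$

*Proof.* Let $\Xi(t)$ be $\lambda^{t+3}/C_1$ times the code of configuration number $\lfloor t/4\rfloor$. Repeat the last configuration after the run ends. This defines all registers for $t\ge3$, with $|\delta_j(t)|\le\lambda^t/2$ and $\delta_*(t)=d\lambda^{t+1}$. During the run, $\delta_V(t)\ge\lambda^t/(5C_1)$.

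For an unknown sequence $x_t$, set
$$v_j(t)=x_t+\delta_j(t),\qquad v_\ell(t)=x_t+3J\lambda^t,\qquad v_g(t)=x_t+2J\lambda^t,$$
and give the check wires the value $0$. Writing $\Sigma_t$ for the total weight of $\Sigma$, define
$$\sigma_t=\Sigma_t+v_\ell(t)+x_{t+1},\qquad m_{t+1}=\sigma_t-Jx_t,$$
$$\rho_t=2\sum_{j\ge0}(-1)^jm_{t+j},\qquad v_{\rm root}(t+1)=\sigma_t-v_g(t).$$
The equation for $\sigma_{t+1}$ in (3) becomes
$$(2J-1)x_t=2J\lambda^t-\rho_{t+2}-\sigma_{t+1}.$$
This is an affine fixed point equation with Lipschitz constant $O(\lambda)$ in the norm $\sup_t|x_t|\lambda^{-t}$. Its solution satisfies $x_t\sim\lambda^t$, which gives the stated estimates.

The long wire attains the maximum in (3), because every other wire has $|P^\circ|_t=O(d\lambda^t)$. For a check wire,
$$\sigma_t-|P|_t=v_\ell(t+1)-L(t)<0,$$
since $L(t)\gtrsim\lambda^t$ and $J\lambda\to0$. The remaining equations hold by construction. The value of the long wire appears in no label, and we define it by (3). ∎

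### 4.3 Slow starting points

*Proof of Theorem 3(b).* Take the solution of Lemma 5 and put
$$h_{t+1}=\rho_t-m_t,\qquad s_t=\rho_t+h_t,\qquad S_t=\sum_{j>t}s_j .$$
Then $\rho_t=s_{t+1}+h_{t+1}$. As $d\to\infty$, we have $h_t\sim2J\lambda^{t-2}$ and $S_t\sim2J\lambda^{t-1}$.

Give the vertices of the active tree at time $t$ the weights $w_i(t)$ described in the proof of Lemma 3. In particular, $k_t$ and $e_t$ have weight $h_t$. Define *tolerances* by
$$\theta_i(t)=\begin{cases}S_t,& i\in\{k_t,e_t\},\\ S_{t+1},& i\in\mathcal P_t,\\ S_{t+2},& i\in\mathcal G_t.\end{cases}$$
Since $J\lambda\to0$, for large $d$ we have
$$w_i(t)\ge2\theta_i(t),\qquad \rho_t\ge S_t .\tag{8}$$
Now fix $d$. We use the times $8\le t\le T+8$ and a large parameter $R$. For the moment, implied constants may depend on $T$.

*Step 1: a deterministic path.* We define numbers $U(t)$, and $\Psi_i(t)$ for active $i$, which will approximate $|u|$ and $|\psi_i|$. On the active tree put
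$$\bar\xi_{k_t}=\frac{U}{2\Psi_{k_t}},\qquad \bar\xi_i=\frac{\bar\xi_{\text{parent}(i)}}{2\Psi_i}.$$
The values at time $t+1$ are
$$U'=\frac{5\bar\xi_{k_t}}{2\Psi_{k_t}},\qquad \Psi'_{k_{t+1}}=U'-\bar\xi_{e_t},\qquad \Psi_i'=\sum_{j\sim i,\ j\text{ active at }t}\bar\xi_j\quad(i\ne k_{t+1}).$$
Start at $t=8$ with $U=R^{s_8+h_8}$ and $\Psi_i=R^{w_i(8)}$, except that $\Psi_{k_8}$ is left free.

Let $\vartheta_t=\Psi_{k_t}/\Psi_{e_t}$. As long as these ratios lie in $[4,5]$, induction using (3) gives $U(t)\asymp R^{s_t+h_t}$ and $\Psi_i(t)\asymp R^{w_i(t)}$. It also gives
$$\vartheta_{t+1}=\Big(1-\frac{\vartheta_t}5\Big)\frac{U'}{\Psi'_{e_{t+1}}},\qquad \frac{U'}{\Psi'_{e_{t+1}}}\asymp R^{s_{t+1}}.$$
As $\vartheta_t$ crosses $[4,5]$, the ratio $\vartheta_{t+1}$ passes continuously from a value above $5$ to $0$. Choosing nested intervals of initial values, we find one for which $\vartheta_t\in[4,5]$ at all the times considered.

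*Step 2: the chain follows this path.* Since $X$ has full row rank, we can start the chain with $u=U(8)$, with $\psi_i=\Psi_i(8)$ at active vertices, and with $\psi_i=U(8)$ elsewhere.

By Markov's inequality and the moments in Section 2, there is a $\Lambda=O(T)$ such that, with probability at least $3/4$, all $T$ sweeps satisfy
$$\big|\,2|\psi_i|\omega_i-1\big|\le\Lambda|\psi_i|^{-1/2},\qquad \|r_1\|,\ \|r_2\|,\ (\tau-1)(1+\|u\|^2)\le\Lambda .$$
On this event we prove two statements by induction on $t$.

(i) $|u|=U(1+O(R^{-S_t}))$, and $|\psi_i|=\Psi_i(1+O(R^{-\theta_i(t)}))$ at active vertices.

(ii) At inactive vertices, $|\psi_i|\gtrsim|u|$ for readers, $|\psi_i|\gtrsim R^{s_t}$ for ports, hubs and probes, and $|\psi_i|\gtrsim R^{m_t}$ for gates.

Assume both at time $t$, and write $k=k_t$. Then $\|\xi\|=O(R^{s_t})$, so $\xi$ is bounded at inactive readers, ports, hubs and probes. The maximum principle in (5) bounds $\xi$ at all hubs, probes and gates, first by $O(R^{\rho_t})$ and then by $O(R^{\rho_t-m_t})$. Since $\rho_t-m_t<m_t$, it is bounded at inactive gates too.

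Solving (5) on the active tree from the leaves upwards, and using (4), we get
$$\xi_k=-\omega_kz_ku\,(1+O(\omega_k)),\qquad \xi_i=\omega_i\xi_{\text{parent}(i)}(1+O(\omega_i))+O(1).$$
By (8), $\omega_i=(2\Psi_i)^{-1}(1+O(R^{-\theta_i(t)}))$. Tolerances do not increase down the tree. Hence, with one common sign,
$$\xi_i=\pm\bar\xi_i\,(1+O(R^{-\theta_i(t)}))+O(1).$$

The next port $e_{t+1}$ receives these values from $\mathcal P_t$, where the tolerance is $S_{t+1}$. The sets $\mathcal P_{t+1}$ and $\mathcal G_{t+1}$ receive them with tolerance at least $S_{t+2}$. So (5), (8) and (ii) give (i) at time $t+1$ at all these vertices.

For the next reader, (4) gives
$$z_{k_{t+1}}u'=5\omega_k\xi_k(1+O(R^{-h_t}))+O(1),\qquad \psi'_{k_{t+1}}=z_{k_{t+1}}u'-\xi_{e_t}+O(1).$$
Hence $|u'|=U'(1+O(R^{-S_t}))$, and
$$|\psi'_{k_{t+1}}|=\Psi'_{k_{t+1}}+O(R^{\rho_t-S_t}).$$
Since $\rho_t-S_t=h_{t+1}-S_{t+1}$, this completes (i).

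For (ii), the reader $k$ and all its neighbours have $|\psi_i'|\gtrsim R^{s_t}$. The remaining inactive reader has $\psi'_{k_{t-1}}=\pm u'+O(1)$. Hubs and probes outside $\mathcal P_{t+1}$ are adjacent to $e_t$, so they have $|\psi_i'|\gtrsim R^{\rho_t}\ge R^{s_{t+1}}$. Gates outside $\mathcal G_{t+1}$ are adjacent to a probed vertex of the active tree, so they have $|\psi_i'|\gtrsim R^{m_{t+1}}$.

*Step 3: the size of $R$.* Each induction step above uses a fixed number of sums, products and quotients. It therefore replaces a bound $\Lambda'\ge2$ on the implied constants by at most a fixed power of $\Lambda'$. So all implied constants are at most $\exp(C_2^T)$, where $C_2$ does not depend on $T$.

All tolerances are at least a constant times $\lambda^T$. Thus the argument is valid with $\log R=C_3^T$, for a sufficiently large constant $C_3$. The starting point then has $\log\log\|\eta\|=O(T)$.

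After $T$ sweeps, with probability at least $3/4$, we have $|u|\ge U(T+8)/2$. For large $C_3$, this set has $\Pi$-measure at most $1/4$. ∎

**Corollary 1.** *For each of $K$ and $\tilde K$, the following statements hold.*

(a) *For some design, the worst burn-in over $\{\|\eta\|\le R\}$, to total variation distance $1/4$, has exact order $\log\log R$.*

(b) *No algorithm decides uniform ergodicity from $X$ and $Z$.*

(c) *No total computable function of $(X,Z)$ bounds the worst-case mixing time of every uniformly ergodic instance.*

*Proof.* For (a), apply Theorem 3(b) to a machine that never halts, and use Theorem 1.

Theorem 3 shows that the sampler is uniformly ergodic exactly when $\mathcal M$ is mortal. So (b) follows from Hooper's theorem.

If a bound $T$ as in (c) could be computed, then $\mathcal M$ would be mortal exactly when it has no run of $T+3$ steps. That is a finite check, again contrary to Hooper's theorem. ∎

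**Remark 2.** Take a design from Theorem 3 for which $K$ is not uniformly ergodic, with $a_1\ge1/2$. Each of three changes restores uniform ergodicity. One can block $\beta$ with $u$, by Wang and Roy (2018). One can perturb $Q$ by an arbitrarily small generic amount, by Theorem 2(a). One can also draw $u$ before $\beta$, by Theorem 2(b). In particular, uniform ergodicity of this sampler depends on the scan order.

## 5 Discussion

Theorem 1 shows that the full Gibbs sampler is geometrically ergodic for every design. Central limit theorems therefore hold for functions with a finite posterior moment of order greater than two (Jones, 2004). The starting point costs at most an iterated logarithm, and generically only a bounded number of sweeps.

Blocking is nevertheless essential to the theorem of Wang and Roy (2018) in its full generality. Without it, both uniform ergodicity for all designs and a computable uniform convergence bound are lost. The designs of Section 4 are artificial, and we have not tracked how the constants in Theorems 1 and 2 depend on the dimensions. It remains open whether $\tilde K$ is uniformly ergodic for all two-way crossed layouts.
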